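# Coalitional Personalized Federated Learning in Every Dimension: Near-Optimal Stability and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hedonic game of federated mean estimation with heterogeneous priors. Earlier work sought coalition structures that are both in-coalition core stable and individually stable. It treated one-dimensional parameters only, gave no bound on the error of these structures, and left higher dimensions open. We prove that in every dimension, a non-atomic population with positive density and finite second moment has such a structure whose social error is within a factor 1+ε of the optimum. The same construction is exactly stable for every sufficiently fine finite approximation of the population, even with unequal sample sizes. No such theorem holds for all finite populations: in the plane, with equal sample sizes, an individually stable structure may not exist, and deciding whether one exists is NP-complete. On the line, we give a counterexample to the earlier algorithm BISCAN and a replacement with a small slack in individual stability. We also show that the core can be empty.

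## 1 Introduction

A client in federated learning (FL) lowers the variance of its model by pooling data with others, and pays in bias when their distributions differ from its own. Clients who choose their partners therefore play a hedonic game (Donahue & Kleinberg, 2021a;b). A server would like to announce coalitions that have low total error and that the clients will keep.

The paper *Coalitional Personalized Federated Learning: A Hedonic Game Perspective*, cited below as [CPFL], introduced heterogeneous prior means into this game. It asks that no subgroup wants to secede from its coalition, and that no agent can profitably move to a coalition that accepts her. We call a structure with both properties **stable**.

Both stability theorems of [CPFL] concern the line. Its Theorem 3.5 (BISCAN) treats atomic agents with equal sample sizes, and its Theorem 4.6 (SPREAD) treats non-atomic agents. Neither bounds the social error. Indeed, SPREAD creates infinitely many coalitions, so its social error is infinite. Stability in higher dimensions and strict core stability are posed there as open problems.

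**Contributions.** We answer both questions.

1. **Stability and near-optimality in every dimension** (Theorem 4.2). We extend the non-atomic theorem from the line to $\mathbb R^d$, weaken light tails to a finite second moment, and achieve social error at most $1+\varepsilon$ times the optimum. The result also holds exactly for finitely many agents with small, possibly unequal, sample sizes.
2. **Hardness in the plane** (Theorem 3.4). The conclusion of the atomic theorem fails in every dimension $d\ge2$, and deciding whether an instance satisfies it is NP-hard.
3. **An empty core on the line** (Theorem 3.5). Consequently, no algorithm can always return a strict core stable structure.
4. **A correction on the line** (Proposition 3.1, Theorem 3.3). BISCAN can return an unstable structure. Our replacement is exactly in-coalition core stable and approximately individually stable. We do not settle whether every finite instance on the line has an exactly stable structure.

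### 1.1 Related Work

**Hedonic Games.** For individual stability we follow Bogomolnaia & Jackson (2002). Odd preference cycles are the classical obstruction to it. Brandt et al. (2023) realize one in a symmetric fractional hedonic game, and Peters & Elkind (2015) build hardness reductions from such gadgets. We use this general plan. The difficulty here is that every preference, including every veto, must come from one planar point set. Wang et al. (2021) prove existence in a Euclidean group formation game in which, unlike here, all members of a group have the same utility.

Jurisdiction formation has a similar trade-off between distance and a shared cost. On the line with the median rule, Bogomolnaia et al. (2007) study admission by unanimous consent, and Bogomolnaia et al. (2008) show that the core can be empty. Theorem 3.5 is an analogue for means and squared distances. Savvateev et al. (2018) obtain free-mobility equilibria for compactly supported multidimensional non-atomic populations. We allow vetoes, and we also control secession and social error.

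**Game Theoretical Analysis in Federated Learning.** Donahue & Kleinberg (2021a;b) treat a common prior. Hasan (2026) obtains stability and welfare bounds by designing monetary transfers, which our model does not have. To our knowledge, [CPFL] contains the only earlier theorems on stable structures in the present game.

## 2 Problem Formulation and Preliminaries

### 2.1 Federated Hedonic Game

Agent $k\in[K]$ has prior mean $x_k\in\mathbb R^d$ and sample size $n_k>0$. Write $\bar n=\max_k n_k$ and $C+i=C\cup\{i\}$. For a coalition $C$, put
$$N_C=\sum_{k\in C}n_k,\qquad x_C=\frac1{N_C}\sum_{k\in C}n_kx_k,\qquad W(C)=\sum_{k\in C}n_k\|x_k-x_C\|^2 .$$
For constants $S>0$ and $V\ge0$, the error of $k\in C$ is [CPFL, (3)]
$$E_k(C)=\|x_k-x_C\|^2+\frac S{N_C}+V\,\frac{\sum_{i\in C\setminus\{k\}}n_i^2+(N_C-n_k)^2}{N_C^2}.\tag{1}$$
A coalition structure is a partition of the agents. Its **social error** is the sum over its coalitions of
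$$\sum_{k\in C}n_kE_k(C)=S+W(C)+VN_C-V\,\frac{\sum_{k\in C}n_k^2}{N_C}.\tag{2}$$

If all sample sizes equal $n$, then $E_k(C)=\|x_k-x_C\|^2+T/|C|+V$ with $T=S/n-V$. For $T\le0$, every agent is best off alone. For $T>0$, dropping $V$ and rescaling gives the **normalized game** $n=S=1$, $V=0$:
$$E_k(C)=\|x_k-x_C\|^2+1/|C|.\tag{3}$$

### 2.2 Solution Concepts

**Definition 2.1 (Individual Stability).** A member $j$ of $B$ *accepts* $i\notin B$ if $E_j(B+i)\le E_j(B)$. A *deviation* moves an agent $i$ to another coalition $B$ of the structure, or to $B=\emptyset$, so that her error strictly decreases and every member of $B$ accepts her. The decrease is her *gain*. A structure with no deviation is *individually stable*.

**Definition 2.2 (Core Stability).** A coalition *blocks* a structure if all its members strictly prefer it to their current coalitions. It *weakly blocks* if all weakly prefer it and at least one strictly prefers it. The *core* consists of the structures with no blocking coalition, and the *strict core* of those with no weakly blocking coalition. A structure is *in-coalition core stable* if no subset of one of its coalitions weakly blocks it.

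We allow $B=\emptyset$, as is standard. [CPFL] does not list this move, but in-coalition core stability already excludes it, so the stable structures are the same under both conventions.

The next lemma gives tests for the two properties. Part (b) uses the averaging argument of [CPFL, Proposition 3.3(a)].

**Lemma 2.3.** *(a) If $V=0$, then $j\in C$ accepts $i\notin C$ if and only if*
$$2\langle x_C-x_j,\,x_i-x_C\rangle+\frac{n_i}{N_C+n_i}\|x_i-x_C\|^2\le\frac S{N_C}.\tag{4}$$
*For any $V\ge0$, she refuses $i$ whenever $2\langle x_C-x_j,x_i-x_C\rangle>(S+2V\bar n)/N_C$.*

*(b) Suppose that $\frac{N_PN_Q}{N_C}\|x_P-x_Q\|^2\le S-V\bar n$ for every partition of $C$ into two nonempty sets $P,Q$. Then no subset of $C$ weakly blocks a structure containing $C$.*

The left side in (b) equals $W(C)-W(P)-W(Q)$. In the normalized game, $W(C)\le1$ is therefore sufficient.

## 3 Stability with Atomic Agents

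Throughout this section we use the normalized game (3).

### 3.1 Stability on the Line and DAMPED

BISCAN scans from left to right, giving the first unassigned agent her favorite interval. It then starts a repair only if an agent would move into the last coalition. Deviations elsewhere can survive.

**Proposition 3.1.** *On the prior means $(0,1,1,10)$, BISCAN returns a structure that is not individually stable.*

Our replacement rests on an invariant. Call a coalition on the line **cohesive** if all disjoint nonempty subsets $P,Q$ of it satisfy
$$(x_P-x_Q)^2\le 1/|P|+1/|Q|.$$
This property survives departures and implies the hypothesis of Lemma 2.3(b). It also survives admissions.

**Lemma 3.2.** *If $C$ is cohesive and every member of $C$ accepts $i$, then $C+i$ is cohesive.*

Thus on the line, every sequence of deviations starting from singletons stays in-coalition core stable. To ensure termination we ignore very small gains. Define
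$$\omega(B)=\frac{W(B)}{|B|(|B|+1)},\qquad \omega(\emptyset)=0.$$

> **Algorithm 1: DAMPED.** Input: the prior means and $\varepsilon\ge0$.
> 1. Start from singletons.
> 2. While some deviation into some $B$ has gain greater than $\omega(B)+\varepsilon$, perform it.

**Theorem 3.3.** *In every dimension DAMPED terminates, after at most $K/\varepsilon$ moves if $\varepsilon>0$. For $d=1$, its output is in-coalition core stable, and any remaining deviation into a coalition of size $b$ gains at most*
$$\frac{2(1+\ln b)}{b(b+1)}+\varepsilon .$$

For comparison, the deviator's error in that coalition is at least $1/(b+1)$.

### 3.2 Stability with High-Dimensional Parameters

In the plane, some slack is unavoidable.

**Theorem 3.4.** *Fix $d\ge2$. There are instances of (3) with no individually stable structure. For rational prior means, deciding whether an individually stable structure exists is NP-complete, and deciding whether a stable structure exists is NP-hard.*

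The construction uses a small asymmetry. When two agents share a coalition, the one nearer its mean benefits more from the other's presence. The difference depends on the coalition's size, so three coalitions of different sizes can sustain a preference cycle.

### 3.3 Core Stability

Allowing deviations by arbitrary groups destroys existence already on the line.

**Theorem 3.5.** *For $d=1$ and some $K$, there is a nonempty open set of instances of (3) whose core, and hence strict core, is empty.*

## 4 Optimality and Stability with Non-Atomic and Small Agents

### 4.1 Non-Atomic and Small Agents

Let $\mu$ be a finite measure on $\mathbb R^d$ with an everywhere positive density and a finite second moment. In the non-atomic game [CPFL, Section 4], agent $x$ in a measurable coalition $C$ has error
$$\|x-x_C\|^2+S/\mu(C)+V,$$
where $x_C$ is the $\mu$-mean of $C$. The error is infinite if $\mu(C)=0$. A member $y$ accepts $x$ if adding infinitesimal mass at $x$ does not raise her error to first order, that is, if
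$$2\langle x_C-y,x-x_C\rangle\le S/\mu(C).$$

We also treat the finite games that approximate this model. For them, Definitions 2.1 and 2.2 apply literally.

**Definition 4.1 (Refining Sequence).** A sequence of finite games (1) with common $S,V$ *refines* $\mu$ if $\bar n\to0$ and the measures $\mu_m=\sum_kn_k\delta_{x_k}$ converge to $\mu$ weakly and in second moment.

Only the ratios $n_k/S$ matter in (1), so this includes integer sample sizes that are small compared with $S$. For example, $m$ agents of weight $\mu(\mathbb R^d)/m$, drawn independently from the normalization of $\mu$, almost surely form a refining sequence.

### 4.2 Stability Analysis and GUARD

We start from an optimal structure for a slightly smaller value of $S$, which leaves a strict margin against secession. We then give each coalition a tiny mass of distant members in $2d$ directions, called its guards. Any entrant pulls the mean away from some guard, who refuses her. Below, $\mathbb B(c,r)$ is an open ball.

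> **Algorithm 2: GUARD.** Input: $\mu$, $S$, $\varepsilon>0$ and a small radius $\rho>0$.
> 1. Put $S'=S/(1+\varepsilon/2)$. Choose $L$ and $c_1,\dots,c_L$ minimizing $S'L+\int\min_j\|x-c_j\|^2d\mu$. Let $U_1,\dots,U_L$ be a Voronoi partition for these points. If $L=1$, return $\mathbb R^d$.
> 2. Put $r=\frac14\min_{i\ne j}\|c_i-c_j\|$ and $h=\sqrt d\,\Big(\max_j\|c_j\|+2r+2+\dfrac{S}{r\min_j\mu(U_j)}\Big)$.
> 3. For each $j$ and each of the $2d$ signed coordinate vectors $u$, take a ball $G_{j,u}\subset\mathbb B(hu,1)$ of radius $\rho$. The balls are disjoint, and their centers do not depend on $\rho$.
> 4. Return the regions $\Omega_j=\big(U_j\setminus\bigcup_{i,u}G_{i,u}\big)\cup\bigcup_uG_{j,u}$.

**Theorem 4.2.** *Let $d\ge1$ and $\varepsilon>0$, and let $\rho$ be sufficiently small. Group the agents by the region $\Omega_j$ containing their prior mean. In the non-atomic game, and in all but finitely many games of every refining sequence, the resulting structure*

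*(a) is in-coalition core stable;*

*(b) is individually stable, and in fact none of its coalitions accepts any outsider;*

*(c) has social error at most $1+\varepsilon$ times the minimum over all structures.*

The regions depend only on $\mu$, $S$ and $\varepsilon$. Once they are fixed, assigning $K$ agents takes $O(K)$ time. We make no running-time claim for Step 1. The guards have arbitrarily small total mass but may have large individual errors, although by (a) none of them prefers to train alone.

## 5 Conclusion

For non-atomic populations of positive density, and for their fine finite approximations, stability is attainable in every dimension at an arbitrarily small cost in social error. For general finite populations it can fail, and is NP-hard to decide, from dimension two on. Core stability can fail in dimension one.

Exact stability for all equal-size instances on the line remains open. By Lemma 3.2, it would suffice to find one terminating sequence of deviations from singletons.

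## References

Anonymous. Coalitional personalized federated learning: A hedonic game perspective. Manuscript under review. Cited as [CPFL].

M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry & Applications*, 22, 2012.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38, 2002.

A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability under unanimous consent, free mobility and core. *International Journal of Game Theory*, 35, 2007.

A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. Stability of jurisdiction structures under the equal share and median rules. *Economic Theory*, 34, 2008.

F. Brandt, M. Bullinger, and A. Wilczynski. Reaching individually stable coalition structures. *ACM Transactions on Economics and Computation*, 2023. arXiv:2211.09571.

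K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021b.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

D. Peters and E. Elkind. Simple causes of complexity in hedonic games. *IJCAI*, 2015.

R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

A. Savvateev, C. Sorokin, and S. Weber. Multidimensional free-mobility equilibrium: Tiebout revisited. arXiv:1805.11871, 2018.

R. Tamassia and I. G. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36, 1989.

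C. Wang, M. Moharrami, K. Jin, D. Kempe, P. J. Brantingham, and M. Liu. Structural stability of a family of group formation games. arXiv:2109.12729, 2021.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 2.3

Lift agent $k$ to $z_k=(x_k,\sqrt V e_k)\in\mathbb R^{d+K}$, where $e_k$ is a standard basis vector. Then $E_k(C)=\|z_k-z_C\|^2+S/N_C$.

(a) Put $\lambda=n_i/(N_C+n_i)$ and $v=z_i-z_C$. Since $z_{C+i}=z_C+\lambda v$,
$$E_j(C+i)-E_j(C)=\lambda\big(2\langle z_C-z_j,v\rangle+\lambda\|v\|^2-S/N_C\big).$$
For $V=0$ this gives (4). In general, the last $K$ coordinates contribute
$$V\Big(\frac{n_j}{N_C}-\frac{\sum_{k\in C}n_k^2}{N_C^2}\Big)\ge-\frac{V\bar n}{N_C}$$
to the inner product, which gives the second claim.

(b) The last $K$ coordinates contribute at most $V\bar n(1/N_P+1/N_Q)$ to $\|z_P-z_Q\|^2$. Hence $\frac{N_PN_Q}{N_C}\|z_P-z_Q\|^2\le S$. The weighted average of $E_k(C)-E_k(P)$ over $k\in P$ is
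$$\|z_P-z_C\|^2+\frac S{N_C}-\frac S{N_P}=\frac{N_Q}{N_PN_C}\Big(\frac{N_PN_Q}{N_C}\|z_P-z_Q\|^2-S\Big)\le0 .$$
If $P$ weakly blocked, this average would be positive. □

### A.2 Proofs for Section 3.1

**Proof of Proposition 3.1.** Agent 1 has errors $1,\frac34,\frac79,\frac{37}4$ in the four prefixes, so the first coalition is $\{1,2\}$. Agent 3 prefers $\{3\}$ to $\{3,4\}$. The scan therefore produces $\{1,2\},\{3\},\{4\}$, and the same preference makes BISCAN return without repair. But if agent 2 joins agent 3, their errors fall from $\frac34$ and $1$ to $\frac12$. □

**Proof of Lemma 3.2.** For given sizes $p,q$, it suffices to check the set $P$ of the $p$ highest members of $C+i$ against the set $Q$ of the $q$ lowest. If neither contains $i$, we are done. Otherwise, by reflection and translation, assume $i\in P$ and $x_Q=0$. Put
$$g(u)=\sqrt{u(1+u/q)},\qquad t_0=\sum_{k\in P\setminus\{i\}}x_k,\qquad t_1=\sum_{k\in C}x_k.$$
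We must prove $t_0+x_i\le g(p)$.

The function $g$ is an increasing concave bijection of $[0,\infty)$. All members outside $Q$ have nonnegative positions, so $0\le t_0\le t_1$. Write $t_0=g(u_0)$ and $t_1=g(u_1)$. Then $u_0\le u_1$, and cohesion of $C$ gives $u_0\le p-1$.

Let $s=|C|$ and $a=x_C^2+1/s$, so that $t_1^2=as^2-s$. Cohesion applied to $C\setminus Q$ and $Q$ gives $x_C^2\le1/q-1/s$, and this also holds if $Q=C$. Thus $a\le1/q$.

Averaging the acceptance inequalities over $Q$ gives $x_{C+i}^2+1/(s+1)\le a$. Consequently,
$$\begin{aligned}(t_1+x_i)^2&\le a(s+1)^2-(s+1)=t_1^2+a+\sqrt{1+4at_1^2}\\&\le t_1^2+\frac1q+\sqrt{1+\frac{4t_1^2}q}=g(u_1+1)^2 .\end{aligned}$$
The two equalities use $\sqrt{1+4at_1^2}=2as-1$ and $\sqrt{1+4t_1^2/q}=1+2u_1/q$. By concavity,
$$t_0+x_i\le g(u_0)+g(u_1+1)-g(u_1)\le g(u_0+1)\le g(p).\qquad\square$$

**Proof of Theorem 3.3.** We add a damped scatter term to the harmonic potential of Rosenthal (1973):
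$$\Phi(C)=\Big(1-\frac1{|C|}\Big)W(C)+\sum_{t=1}^{|C|}\frac1t,\qquad\Phi(\emptyset)=0.$$
For $|B|=b\ge1$ we have $W(B+i)=W(B)+\frac b{b+1}\|x_i-x_B\|^2$. It follows that
$$\Phi(B+i)-\Phi(B)=E_i(B+i)+\omega(B),$$
which also holds for $B=\emptyset$.

A move from $A+i$ to $B+i$ with gain $\gamma$ therefore lowers $\sum_C\Phi(C)$ by $\gamma+\omega(A)-\omega(B)$. For the moves of DAMPED this exceeds $\varepsilon$. The sum starts at $K$, is nonnegative, and takes finitely many values. This proves the termination claims.

Now let $d=1$. By Lemma 3.2 every coalition remains cohesive, so Lemma 2.3(b) gives in-coalition core stability. Let $B$ be a coalition of the output, and let $P$ consist of its $t<b$ highest members. Cohesion gives $(x_P-x_B)^2\le1/t-1/b$. The $t$-th largest value of $x_k-x_B$ is thus at most $t^{-1/2}$, and likewise for $x_B-x_k$. Hence $W(B)\le2(1+\ln b)$, and the stopping rule gives the bound on gains. □

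### A.3 Proof of Theorem 3.4

It suffices to treat $d=2$. Individual stability can be checked in polynomial time, which gives membership in NP. We transform a formula into an instance that has a stable structure if the formula is satisfiable, and no individually stable structure otherwise.

Fix $\theta=10^{-3}$. The integer $M$ will be a sufficiently large absolute constant. All implied constants are independent of $M$ and of the formula.

**Step 1: Sites and visitors.** Our instances consist of points called *sites*, with $N_a$ identical *residents* at site $a$, and further single agents called *visitors*. They will satisfy the following conditions.

- **(G1)** Distinct sites are more than $1.1$ apart. Distinct visitors are more than $0.8$ apart.
- **(G2)** A visitor and a site are either *adjacent*, at distance in $(0.59,0.61)$, or more than $1.1$ apart. Each visitor is adjacent to two sites, and each site to at most three visitors.
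- **(G3)** Take a site as origin, and let $\sigma$ be the sum of the positions of a set $Y$ of adjacent visitors. Then $\|\sigma\|^2<1$, and $2\langle\sigma,y\rangle<1$ for all $y\in Y$.
- **(G4)** Every $N_a$ is at least $M$. The populations of distinct sites within distance 2 differ by a factor of at least $M$.

**Lemma A.1.** *In an individually stable structure, all residents of a site $a$ belong to one coalition, whose other members are visitors adjacent to $a$.*

*Proof.* Every agent has error at most 1, since she can leave. So every agent is within distance 1 of her coalition's mean, and coalitions have diameter at most 2.

Assume inductively that the claim holds for all sites more populous than $a$. The other agents who can share a coalition with residents of $a$ are then visitors and residents of smaller sites, all within distance 2 of $a$. By (G1) and (G4), they number $O(N_a/M)$.

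Call a coalition *dominated* if at least 99% of its members are residents of $a$. The undominated coalitions containing residents of $a$ have total size $O(N_a/M)<N_a/10$.

A dominated coalition has its mean within $0.02$ of $a$, so it contains only residents of $a$ and adjacent visitors. At most one coalition consists solely of residents of $a$, since otherwise a member of a smallest one could deviate to another. Hence there are at most four dominated coalitions, and one of them has size greater than $N_a/5$. A largest coalition $C$ containing a resident of $a$ is therefore dominated.

Take $a$ as origin, and write $s=|C|$ and $x_C=\sigma/s$. A resident outside $C$ has error at least $1/s$. By (G3), her error after joining $C$ would be
$$\frac{\|\sigma\|^2}{(s+1)^2}+\frac1{s+1}<\frac1s.$$
For a member at $y$, including $y=0$, the left side of (4) is at most $2\langle\sigma,y\rangle/s<1/s$. She would thus be accepted, so no resident lies outside $C$. □

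When the conclusion of Lemma A.1 holds, we say that a visitor is *at* $a$ if she belongs to the coalition of its residents. Take $a$ as origin and let $Y$ be the set of visitors at $a$. The coalition's mean is $O(1/M)$, so (3) and (4) give three rules for an entrant $x$.

- **(R1)** If $x$ is an adjacent visitor, her error would be $\|x\|^2+O(1/M)$. Any other entrant would have error greater than 1.
- **(R2)** A visitor $y\in Y$ refuses an adjacent $x$ if $\langle x,y\rangle\le-\theta/2$, and accepts her if $\langle x,y\rangle\ge\theta/2$.
- **(R3)** The residents accept an adjacent $x$ if $Y=\emptyset$, or if $Y=\{y\}$ with $\langle x,y\rangle\le0.1$.

For (R2), the left side of (4) is $-2\langle x,y\rangle+O(1/M)$. For (R3), multiplying (4) by the coalition size gives the condition $2\langle\sigma,x\rangle+\|x\|^2+O(1/M)\le1$.

**Step 2: The ring.** Take sites $a_1,a_2,a_3$ with populations $N_i=M^i$, and visitors $m_1,m_2,m_3$. Subscripts are read modulo 3. Visitor $m_i$ will be adjacent to her *home* $a_i$ and her *away* site $a_{i+1}$. She is *alone* if she is the only visitor at her site, and *paired* if exactly the two adjacent ring visitors are there.

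Let $\mathcal H$ be the following hexagon. The visitors form an equilateral triangle of side $0.6\sqrt2$. Each site is the apex of an outward right isosceles triangle whose hypotenuse joins its two visitors. Adjacent distances in $\mathcal H$ are $0.6$. The distance between two sites, or from a site to the opposite visitor, is $0.3\sqrt2(1+\sqrt3)>1.15$.

**Lemma A.2.** *For large $M$ there is a rational placement, converging to $\mathcal H$ as $M\to\infty$, in which the errors of every $m_i$ satisfy*
$$\text{away and paired}<\text{home and paired}<\text{home and alone}<\text{away and alone}.\tag{5}$$

*Proof.* Consider $N$ residents at the origin and visitors at $y,z$. The errors of $y$ when alone and when paired are
$$F(y)=\frac{N^2\|y\|^2}{(N+1)^2}+\frac1{N+1},\qquad G(y,z)=\frac{\|(N+1)y-z\|^2}{(N+2)^2}+\frac1{N+2}.$$
With $\kappa=1/(N(N+2))$, expansion gives, for bounded $y,z$,
$$G(y,z)-G(z,y)=(1+\kappa)\big(F(y)-F(z)\big),\tag{6}$$
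$$F(y)-G(y,z)=\frac{2(N+1)}{(N+2)^2}\langle y,z\rangle+O(N^{-2}).\tag{7}$$

Let $\kappa_i$ correspond to $N_i$. Put $\delta=M^{-6}$, $\ell_1=0.36+\delta$, $\ell_2=\ell_3=0.36$, and
$$\eta=\frac{\delta(\kappa_1-\kappa_2)}{6+\kappa_1+\kappa_2+\kappa_3}>0.$$
Consider the three equations
$$h_i-h_{i+1}=\kappa_{i+1}(\ell_{i+1}-\ell_i-\eta)-2\eta.\tag{8}$$
Their right sides sum to zero and are $O(\delta M^{-2})$. So they have a solution with $h_1=\delta$ and all $h_i\in(0,2\delta)$.

At site $a_{i+1}$, let $y$ and $z$ be the relative positions of $m_{i+1}$ and $m_i$. Prescribe
$$F(y)=\ell_{i+1},\qquad F(z)=\ell_i+\eta,\qquad G(y,z)=\ell_{i+1}-h_{i+1}.$$
The first two equations determine $\|y\|$ and $\|z\|$, both $0.6+O(1/M)$. The third determines $\langle y,z\rangle$, which is $O(1/M)$ by (7). Hence a triangle with these data exists, and it is nearly right isosceles. By (6) and (8), $G(z,y)=\ell_i-h_i-\eta$.

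The three long sides of these triangles are nearly equal, so they form a triangle $m_1m_2m_3$. Attach the three triangles to it outwards. The four errors of $m_i$, in the order of (5), are
$$\ell_i-h_i-\eta<\ell_i-h_i<\ell_i<\ell_i+\eta.$$
These strict inequalities survive a sufficiently small rational perturbation. □

**Step 3: The network.** We use two known results.

- Planar monotone 3-SAT is NP-complete (de Berg & Khosravi, 2012). Each clause has at most three literals, all positive or all negative. A planar drawing is given with the variables on a line, the positive clauses above it and the negative clauses below it.
- A planar graph of maximum degree four can be drawn in polynomial time on a grid of polynomial area, with its edges as internally disjoint grid paths (Tamassia & Tollis, 1989).

Replace each variable by an edge joining its two literals. Join each literal to the clauses containing it, and give each clause a pendant *terminal*. This graph is planar. Replace the literal and clause vertices by binary trees, so that the maximum degree is three. Draw the graph on a grid, refine the grid tenfold, and scale the new grid step to $1.2$. Every grid point of the drawing is a site. From now on, an edge means one grid step of the drawing.

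On the path joining the two literals of each variable, choose a middle edge as its *switch*. Direct all other edges away from the switches and toward the terminals. A switch counts as incoming at both of its ends. Every site then has an incoming edge, and following incoming edges backwards always leads to a switch.

A site of degree three is either a *fork*, with two outgoing edges, or a *merge*, with two incoming edges. We make the outgoing edges at each fork perpendicular. If they are opposite, we replace one of them by the other three sides of the grid square on the side away from the incoming edge.

Now place the agents.

1. Put a visitor at the midpoint of each edge. Unless the edge is a switch, move her by $3\theta$ toward its tail.
2. Move each nonterminal site by $\theta w$. Here $w$ is the unit vector from the site along its outgoing edge if it is a merge, and along its incoming edge otherwise.
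3. Make each terminal the site $a_1$ of its own ring. Orient $\mathcal H$ so that its center lies on the extension of the last edge beyond the terminal. Call the visitor of this edge the ring's *blocker*.
4. Give each site outside the rings population $M^4$, $M^5$, $M^6$ or $M^7$, according to the parities of its two grid coordinates.

The instance has polynomial size. Conditions (G1)–(G3) hold with room to spare for the unperturbed grid and hexagons. There, visitors are at least $0.6\sqrt2$ apart, the distances required to exceed $1.1$ exceed $1.15$, and both quantities in (G3) are at most $0.72$. The conditions survive our perturbations. Two grid sites within distance 2 have different parity pairs, which gives (G4).

We record three consequences of the placement.

- **(P1)** The visitor of a directed edge prefers its tail to its head, whichever other visitors are present. Indeed, her distances to them are at most $0.6-2\theta$ and at least $0.6+2\theta$, so (R1) applies.
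- **(P2)** At a nonterminal site, the visitors of an incoming and an outgoing edge refuse each other. At $a_1$, the blocker refuses both adjacent ring visitors.
- **(P3)** If no visitor of an incoming edge is at a nonterminal site, then its coalition accepts the visitor of any outgoing edge.

For (P2), one of the two visitors has relative position $(\alpha-\theta)w$ and the other has $\beta u-\theta w$. Here $\alpha,\beta\in[0.597,0.603]$, and the unit vector $u$ is either $-w$ or perpendicular to $w$. Their inner product is at most $-\theta/2$, so (R2) applies. At $a_1$, the relevant angles are close to $135^\circ$, and (R2) applies again.

For (P3), another visitor can be present only at a fork. The two outgoing visitors there have relative positions $-(\alpha+\theta)w$ and $\beta u-\theta w$ with $u\perp w$. Their inner product is $\theta(\alpha+\theta)\in[\theta/2,0.1]$, so (R2) and (R3) apply.

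**Step 4: Individual stability implies satisfiability.** Take an individually stable structure, so that Lemma A.1 applies. We first show that every blocker is at her terminal.

Suppose one is not. By (5) and (R3), each visitor of that ring is accepted at either of her sites, where her error is below $0.4$.

Consider a coalition without residents that contains one of these three visitors. Having diameter at most 2, it can contain only these visitors and the blocker, since every other visitor is more than $2.2$ away. If it has at most two members, their errors are at least $1/2$. Otherwise it contains two ring visitors, and by (G1) one of them has error above $0.4^2+1/4$. In both cases a ring visitor has a deviation. Hence each ring visitor is at home or away.

By (5), $m_i$ must be away if $m_{i+1}$ is at home, and at home if $m_{i+1}$ is away. This is impossible on a cycle of length three. The same argument shows that **a ring by itself has no individually stable structure**.

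Next, suppose the visitor of a directed edge is at its head. By (P1) and (P3), its tail hosts the visitor of an incoming edge. Starting from any blocker and repeating this step, we reach an end of a switch that hosts the switch visitor. This end lies on the side of a literal of the blocker's clause.

Set a variable to true exactly when its switch visitor is at the positive end. Every clause is then satisfied.

**Step 5: Satisfiability implies stability.** Given a satisfying assignment, form one coalition per site, containing its residents. Put each switch visitor at the end on the side of the true literal. For each clause, choose one directed path from such an end to its terminal. Put the visitors of the chosen edges at their heads, and those of all other directed edges at their tails. In each ring, put $m_1$ at $a_2$, and put $m_2$ and $m_3$ at $a_3$.

Every site hosts at most two visitors. Indeed, a chosen path entering a fork also leaves it, and at most one incoming edge of a merge is chosen. Thus $W(C)\le2(0.61)^2<1$ for every coalition. By Lemma 2.3(b), the structure is in-coalition core stable, and in particular all errors are at most 1.

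By (R1), it remains to check the move of each visitor to her other adjacent site.

- A visitor at a tail does not want to move, by (P1).
- A visitor at a head is refused at the tail by the preceding visitor of her path, or by the switch visitor, by (P2).
- A switch visitor is refused at the false end by the visitor of its outgoing edge, by (P2).
- The blocker refuses $m_1$ and $m_3$, while $m_2$ already has her best option in (5).

The structure is therefore stable. □

### A.4 Proof of Theorem 3.5

Let $N$ be large, and define $\delta>0$ by $\delta^2=(N-3)/(2N^2)$. Take a group $A$ of $N$ agents at $-\delta$, a group $B$ of $N$ agents at $\delta$, an agent $a$ at $-1/2$, and an agent $b$ at $3/5$. In $A\cup B$, every member has error
$$e^*=\delta^2+\frac1{2N}=\frac1N-\frac{1.5}{N^2}.$$

Suppose a structure is in the core. Since neither $A$ nor $B$ blocks, some member of $A$ and some member of $B$ have error at most $1/N$. Their coalitions $C_A$ and $C_B$ have size at least $N$.

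**Case 1: $C_A\ne C_B$.** If no coalition has more than $N+1$ members, all errors are at least $1/(N+1)>e^*$, and $A\cup B$ blocks. So the two sizes are $N$ and $N+2$, and there are no other coalitions.

Suppose $|C_B|=N$. The error bounds force $x_{C_B}=\delta$ and $x_{C_A}=-\delta+O(1/N)$. In either coalition, a member of $B$ has error at least $1/N$, and $b$ has error at least $(3/5-\delta)^2+1/N$. In $B+b$, their respective errors are
$$\frac{(3/5-\delta)^2}{(N+1)^2}+\frac1{N+1}\qquad\text{and}\qquad\frac{N^2(3/5-\delta)^2}{(N+1)^2}+\frac1{N+1}.$$
Both are strictly smaller, so $B+b$ blocks. If instead $|C_A|=N$, then $A+a$ blocks in the same way.

**Case 2: $C_A=C_B=C$.** Write $s=|C|$ and $c=x_C$. Then $(\delta+|c|)^2+1/s\le1/N$. This gives $s\ge2N-6$ and, since $s\le2N+2$, also $|c|=O(N^{-3/2})$. The positions in $C$ therefore sum to $o(1)$.

At most eight agents lie outside $C$, so the members from $A\cup B$ contribute $o(1)$ to this sum. The nonempty subsets of $\{a,b\}$ have sums $-1/2$, $3/5$ and $1/10$. Hence $a,b\notin C$.

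Let $x\in\{-1/2,3/5\}$ be the position of $a$ or $b$. Her coalition has size $t\le8$ and position sum $\sigma+o(1)$, where $\sigma\in\{x,1/10\}$. Her error is at least
$$x^2+\frac{1-2x\sigma}t-o(1)\ge x^2+0.035-o(1).$$

Choose $G\in\{A,B\}$ at distance at least $\delta$ from $c$. Its members inside $C$ have error at least $e^*$, because $s\le2N$. Its other members have error at least $1/8$. In $G\cup\{a,b\}$, the members of $G$ have error
$$\frac1N-\frac{1.99+o(1)}{N^2}<e^*,$$
and each of $a,b$ has error $x^2+o(1)$. This coalition blocks.

Thus every structure is blocked. There are finitely many structures, and blocking is given by strict inequalities, so the same holds in a neighborhood of this instance. □

### A.5 Proof of Theorem 4.2

For a nonzero finite measure $\nu$ with finite second moment, define
$$D_k(\nu)=\inf_{1\le|A|\le k}\int\min_{a\in A}\|x-a\|^2d\nu,\qquad\Gamma(\nu)=D_1(\nu)-D_2(\nu).$$
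We use two standard facts (Graf & Luschgy, 2000, Sections 3 and 4). The infimum is attained. For a probability measure, $\sqrt{D_k(\nu)}$ is its 2-Wasserstein distance to the set of probability measures supported on at most $k$ points.

Write $\nu_m\Rightarrow\nu$ for weak convergence together with convergence of second moments. By the second fact and normalization of the masses, $D_k$ and $\Gamma$ are continuous under $\Rightarrow$. So are the mass and the mean.

**Step 1: The initial cells.** Let $J=\min_k(kS+D_k(\mu))$. The non-atomic optimum is $J+V\mu(\mathbb R^d)$.

The minimum in Step 1 of GUARD exists because only finitely many values of $L$ can compete. Its value is at most $J$. Each cell has positive mass. By minimality, $c_j$ is the mean of $U_j$, and replacing $c_j$ by two points cannot improve the objective. Hence
$$\Gamma(\mu|_{U_j})\le S'<S,\qquad LS+\sum_jD_1(\mu|_{U_j})\le\frac S{S'}J=\Big(1+\frac\varepsilon2\Big)J .$$

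**Step 2: Perturbation.** If $L=1$ there are no outsiders, and the statements below about $r$ and the guards are omitted. As $\rho\to0$ we have $\mu|_{\Omega_j}\Rightarrow\mu|_{U_j}$. Fix $\rho$ so small that the measures $\nu_j=\mu|_{\Omega_j}$ satisfy
$$\Gamma(\nu_j)<S,\qquad LS+\sum_jD_1(\nu_j)<(1+\varepsilon)J,\tag{9}$$
$$\nu_j(\mathbb R^d)>\tfrac23\mu(U_j),\qquad\|\operatorname{mean}(\nu_j)-c_j\|<r,\qquad\nu_j(G_{j,u})>0 .\tag{10}$$

Consider a refining sequence. The boundary of $\Omega_j$ lies in finitely many hyperplanes and spheres, so it is $\mu$-null. Convergence of second moments makes $\|x\|^2$ uniformly integrable. Therefore $\mu_m|_{\Omega_j}\Rightarrow\nu_j$.

For all large $m$, the measures $\mu_m|_{\Omega_j}$ thus satisfy (10), and moreover
$$\Gamma(\mu_m|_{\Omega_j})\le S-V\bar n,\qquad 2V\bar n\le S/3.\tag{11}$$
We now argue for these finite games. Steps 3 and 4 also apply to the non-atomic game, with integrals in place of sums and $\bar n=0$.

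**Step 3: In-coalition core stability.** Let $C$ be the coalition of $\Omega_j$. For any partition of $C$ into nonempty sets $P,Q$,
$$\frac{N_PN_Q}{N_C}\|x_P-x_Q\|^2=W(C)-W(P)-W(Q)\le\Gamma(\mu_m|_{\Omega_j}).$$
Lemma 2.3(b) and (11) give (a). In particular, no agent wants to be alone.

**Step 4: Individual stability.** Let $i\notin C$ and $v=x_i-x_C$. The ball $\mathbb B(c_j,2r)$ lies in $U_j$ and misses every guard ball, so it lies in $\Omega_j$. By (10), $\|v\|\ge r$.

Choose a signed coordinate vector $u$ with $\langle-u,v\rangle\ge\|v\|/\sqrt d$. By (10), there is a member $g\in C$ with $x_g\in G_{j,u}$. Then
$$\langle x_C-x_g,v\rangle\ge\Big(\frac h{\sqrt d}-\|c_j\|-r-1\Big)\|v\|>\frac S{\mu(U_j)} .$$
On the other hand, (10) and (11) give $(S+2V\bar n)/N_C\le2S/\mu(U_j)$. By Lemma 2.3(a), $g$ refuses $i$. This proves (b).

**Step 5: Social error.** In the non-atomic game, our social error is
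$$LS+\sum_jD_1(\nu_j)+V\mu(\mathbb R^d).$$
By (9), this is strictly less than $(1+\varepsilon)(J+V\mu(\mathbb R^d))$. By (2), the social errors of our finite structures converge to the same value.

Also by (2), every structure of the $m$-th game has social error at least
$$\min_{k\ge1}\big(k(S-V\bar n)+D_k(\mu_m)\big)+V\mu_m(\mathbb R^d).$$
For large $m$ we have $S-V\bar n\ge S/2$, and $D_1(\mu_m)$ is bounded, so the minimizing $k$ is bounded. This lower bound therefore converges to $J+V\mu(\mathbb R^d)$. Hence (c) holds for all large $m$. □
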